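# A SHORT PROOF OF THE EXTENDED FRONT DOOR CRITERION FOR JOINT INTERVENTIONS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the extended front door theorem of Kuroki and Miyakawa in its original setting: a causal diagram with a strictly positive distribution, any number of treatments, and arbitrary unobserved variables. The criterion implies one identity between products of the factors of the distribution, and three special cases of that identity give the formula for the causal effect. No inference rule, back door theorem or d-separation theorem is used. The same method proves their mixed door theorem for any number of treatments.

*Key Words and Phrases:* c-component, causal diagram, front door criterion, mixed door criterion, recursive factorization.

## 1. Introduction

Our purpose is to derive the front door formula for a joint intervention directly from the recursive factorization of a causal diagram.

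For a concrete case, take the two-stage process of Figure 1.

$$X_1\to Z_1\to X_2\to Z_2\to Y,\qquad Z_1\to Y,$$
$$U_1\to X_1,\quad U_1\to X_2,\quad U_1\to Y,\qquad Z_1\leftarrow U_2\to X_2.$$

Figure 1. The arrows of a causal diagram

The treatments $X_1$ and $X_2$ act on the response $Y$ through the intermediate variables $Z_1$ and $Z_2$. An unobserved variable $U_1$ confounds both treatments with the response. Another, $U_2$, confounds the first intermediate variable with the second treatment. We want the distribution of $Y$ when both treatments are set externally.

Kuroki and Miyakawa [4] solved problems of this kind by extending the front door criterion of Pearl [5] to $n$ treatments. Their proof applies Pearl's inference rules in four separate series and then invokes the sequential back door theorem of Pearl and Robins [6]. These tools rest in turn on the theorem that d-separation implies conditional independence.

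The same formula was later obtained by Sjölander and Bellocco [9]. Breum et al. [2] state it under conditional independence assumptions involving counterfactuals, and Bartels [1] derives it for a particular longitudinal diagram. Neither of these two derivations starts from the general criterion of [4]. The recent criteria of Wu and Robeva [12] and of Freni, Henckel and Weichwald [3] concern the ordinary front door formula, which has no sequential structure.

We use the functions $Q[S]$ of Tian and Pearl [10] [11], and prove the few facts about them that we need. Our contribution is the observation that the two blocking conditions in the criterion yield a single identity, equation (3.4) below, which gives the whole formula. This identity replaces both the repeated use of the inference rules and the theorem of Pearl and Robins.

Section 2 recalls the definitions. Section 3 proves the extended front door theorem, and then the mixed door theorem, whose proof in [4] is written out for two treatments.

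## 2. Causal diagram and identifiability criteria: Review

### 2.1. Causal diagram and intervention

Let $G$ be a directed acyclic graph on a finite set $V$ of variables, with a strictly positive joint density

$$\prod_{v\in V} f(v\mid pa(v)), \tag{2.1}$$

where $pa(v)$ denotes the parents of $v$. Densities are taken with respect to a product of $\sigma$-finite measures, and identities between them hold almost everywhere. For discrete variables, integrals are sums and the identities hold everywhere.

DEFINITION 1. (*Causal effect*)

For $T\subseteq V$, delete from (2.1) the factors with $v\in T$ and set $T=t$. The marginal density of $S\subseteq V\setminus T$ in the resulting distribution is written $f(s\mid\check t)$. It is *identifiable* if it is determined by the distribution of the observed variables. □

DEFINITION 2. (*Blocking*)

An interior vertex of a path is a *collider* if both adjacent arrows of the path point into it, and a *noncollider* otherwise. A set $K$ *blocks* the path if $K$ contains a noncollider, or if some collider is outside $K$ and has no descendant in $K$. A *back door path* from $a$ is a path that starts with an arrow into $a$. □

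The graph $G_{\overline T}$ is $G$ without the arrows into $T$. We write $X=\{X_1,\dots,X_n\}$ and $X_{\le i}=\{X_1,\dots,X_i\}$, and use $X_{<i}$, $X_{>i}$, $Z$, $Z_{\le i}$ and so on in the same way. A sequence of vertices is a *chain* if each is an ancestor of the next.

### 2.2. Criteria for joint intervention

Throughout, $X_1,\dots,X_n,Z_1,\dots,Z_n,Y$ are distinct observed vertices, and $(X_1,\dots,X_n,Y)$ is a chain.

DEFINITION 3. (*Extended front door criterion* [4, Definitions 7 and 8])

The set $Z$ satisfies this criterion relative to $(X_1,\dots,X_n,Y)$ if the following hold.

1. For $i<n$, $Z_i$ is a descendant of neither $X_{i+1}$ nor $Z_{i+1}$.
2. $X$ is admissible relative to the chain $(Z_1,\dots,Z_n,Y)$. That is, for each $i$, $X_i$ is not a descendant of $Z_i$, and $X_{\le i}\cup Z_{<i}$ blocks all back door paths from $Z_i$ to $Y$ in $G_{\overline{Z_{>i}}}$.
3. For each $i$, all directed paths from $X_i$ to $Y$ meet $X_{>i}\cup Z$.
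4. For $j\le i$, the set $Z_{<i}\cup(X_{\le i}\setminus\{X_j\})$ blocks all back door paths from $X_j$ to $Z_i$ in $G_{\overline{X_{j+1}\cdots X_i}}$. □

The graph in condition 4 is the one used in the proof in [4]; requiring blocking in $G$ itself would be a stronger hypothesis. That $(Z_1,\dots,Z_n,Y)$ is a chain is presupposed by the definition of admissibility in [4]. The Appendix shows that this assumption can be dropped.

DEFINITION 4. (*Mixed door criterion* [4, Definition 9])

Here a $Z_i$ may also be empty. The set $Z$ satisfies this criterion relative to $(X_1,\dots,X_n,Y)$ if $Z_i$ is not a descendant of $Z_{i+1}$ for $i<n$, and each index $i$ satisfies one of the following.

1. (a) $Z_i$ is not a descendant of $X_i$.

   (b) $X_{<i}\cup Z_{\le i}$ blocks all back door paths from $X_i$ to $Y$ in $G_{\overline{X_{>i}}}$.

2. (a) $X_i$ is not a descendant of $Z_i$ and, if $i<n$, $Z_i$ is not a descendant of $X_{i+1}$.

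   (b) $X_{<i}\cup Z_{<i}$ blocks all back door paths from $X_i$ to $Z_i$.

   (c) All directed paths from $X_i$ to $Y$ meet $X_{>i}\cup Z_{\le i}$.

   (d) $X_{\le i}\cup Z_{<i}$ blocks all back door paths from $Z_i$ to $Y$ in $G_{\overline{X_{>i}}}$. □

## 3. New proofs of the identifiability criteria

### 3.1. A factorization identity

Fix $L\subseteq V$, and call the vertices outside $L$ *hidden*. For $S\subseteq L$, let $R(S)$ consist of $S$ and the hidden vertices from which a directed path reaches $S$ through hidden vertices only. Thus $R(S\cup T)=R(S)\cup R(T)$, and $R(S)$ contains all hidden parents of its members. Following Tian and Pearl [11], put

$$Q[S]=\int\prod_{v\in R(S)}f(v\mid pa(v)), \tag{3.1}$$

where the integral is over the hidden vertices of $R(S)$. We set $Q[\emptyset]=1$ and write $Q[S,T]$ for $Q[S\cup T]$.

A vertex of $L\setminus S$ *feeds* $S$ if it is a parent of a vertex of $R(S)$. Such a vertex is an ancestor of a vertex of $S$. The function $Q[S]$ depends only on $S$ and the vertices that feed $S$.

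LEMMA 1. (*cf. Tian and Pearl* [10] [11])

(a) If $T\subseteq L\setminus S$ contains all vertices that feed $S$, then $Q[S]=f(s\mid\check t)$. In particular, $Q[S]=f(s)$ if no vertex feeds $S$.

(b) If $w\in L\setminus S$ does not feed $S$, then $\int Q[S,w]\,dw=Q[S]$.

(c) If $R(S)\cap R(T)=\emptyset$, then $Q[S,T]=Q[S]\,Q[T]$. □

PROOF. For (a), integrate out $V\setminus(T\cup R(S))$ from the product in Definition 1. For (b), integrate out $R(\{w\})\setminus R(S)$. In both cases these variables do not occur in the factors of $R(S)$, and their own factors integrate to one when children are taken before parents. What remains is (3.1). In (c), the two products have no hidden variable in common, so the integral splits. Q.E.D.

By (a), $Q[S]$ is positive and finite almost everywhere, so we may divide by it.

DEFINITION 5. (*Link*)

Let $C\subseteq L$, and let $a,b\in L\setminus C$ be distinct. A *$C$-link* between $a$ and $b$ is a path that points into both $a$ and $b$, whose noncolliders are hidden, and whose colliders lie in $R(C)$. □

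A $C$-link is a back door path from either end, and no set $K$ with $C\subseteq K\subseteq L\setminus\{a,b\}$ blocks it. This remains true in $G_{\overline T}$ for $T\subseteq L\setminus(C\cup\{a,b\})$, because the link and the directed paths from its colliders to $C$ avoid $T$.

The next lemma is a form of the known connection between c-components and conditional independence (Tian and Pearl [11], Richardson [7]). Rerouting a path at a collider is a standard device in arguments about d-separation.

LEMMA 2.

Let $A,B,C\subseteq L$ be disjoint. If no $C$-link joins a vertex of $A$ to a vertex of $B$, then

$$\frac{Q[A,B,C]}{Q[A,C]}=\frac{Q[B,C]}{Q[C]}. \tag{3.2}$$

□

PROOF. Let $\Gamma$ be the subgraph of $G$ on $R(A\cup B\cup C)$ that keeps only the arrows leaving hidden vertices. Suppose that a path in $\Gamma$ joins $A$ to $B$, and choose one with the fewest colliders. No arrow of $\Gamma$ leaves a vertex of $L$, so the path points into both ends and its noncolliders are hidden.

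Suppose a collider $w$ lies in $R(A)$. Take a directed path in $\Gamma$ from $w$ to $A$, of length zero if $w\in A$. Follow the chosen path from its end in $B$ until it first meets this directed path, and then follow the latter to $A$. This removes the collider $w$ and creates no new one, contrary to minimality. By symmetry, no collider lies in $R(B)$. The chosen path is therefore a $C$-link, a contradiction.

Hence no connected component of $\Gamma$ meets both $A$ and $B$. Let $C_1$ be the part of $C$ in the components that meet $A$, and let $C_2=C\setminus C_1$. Each $R(\{s\})$ lies in the component of $s$, so $R(A\cup C_1)$ and $R(B\cup C_2)$ are disjoint. By Lemma 1(c), both sides of (3.2) equal $Q[B,C_2]/Q[C_2]$. Q.E.D.

### 3.2. The extended front door criterion

THEOREM 1. (*Kuroki and Miyakawa* [4, Theorem 6])

In the setting of Section 2, let $Z$ satisfy the extended front door criterion relative to $(X_1,\dots,X_n,Y)$. Then $f(y\mid\check x)$ is identifiable, and

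$$f(y\mid\check x)=\int\prod_{i=1}^n f(z_i\mid z_{<i},x_{\le i})\left\{\int f(y\mid x',z)\prod_{i=1}^n f(x_i'\mid x'_{<i},z_{<i})\,dx'\right\}dz. \tag{3.3}$$

□

PROOF. Take $L=X\cup Z\cup\{Y\}$. In the order $X_1,Z_1,\dots,X_n,Z_n,Y$, no vertex is an ancestor of an earlier one. This follows from the two chains, because $X_{i+1}$ is not an ancestor of $Z_i$ and $Z_i$ is not an ancestor of $X_i$.

A $Z_{<i}$-link between $Z_i$ and $Y$ would violate condition 2. One between $Z_i$ and $X_j$, with $j\le i$, would violate condition 4. Lemma 2 therefore gives

$$\frac{Q[B,Z_{\le i}]}{Q[Z_{\le i}]}=\frac{Q[B,Z_{<i}]}{Q[Z_{<i}]}\qquad\text{for every }B\subseteq X_{\le i}\cup\{Y\}. \tag{3.4}$$

We make three choices of $B$.

First, let $B=X_{\le i}$. The sets in the two numerators are initial segments of the order, so the numerators are marginal densities by Lemma 1(a). Thus $Q[Z_{\le i}]/Q[Z_{<i}]=f(z_i\mid z_{<i},x_{\le i})$, and

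$$Q[Z]=\prod_{i=1}^n f(z_i\mid z_{<i},x_{\le i}). \tag{3.5}$$

Second, let $B=\{Y\}$. Equation (3.4) for $i=n,\dots,1$ gives $Q[Y,Z]/Q[Z]=Q[Y]$. Since $Q[Y,Z]=f(y,z\mid\check x)$ by Lemma 1(a),

$$f(y\mid\check x)=\int Q[Z]\,Q[Y]\,dz. \tag{3.6}$$

Third, let $B=X_{\le i}\cup\{Y\}$, and put $r_i=Q[Y,X_{\le i},Z_{\le i}]/Q[Z_{\le i}]$. The vertex $X_i$ does not feed $\{Y\}$, by condition 3, and does not feed $X_{<i}\cup Z_{<i}$, by the order. In particular, $Q[Z_{<i}]$ does not depend on $x_i$. By (3.4) and Lemma 1(b),

$$\int r_i\,dx_i=\frac{\int Q[Y,X_{\le i},Z_{<i}]\,dx_i}{Q[Z_{<i}]}=r_{i-1}.$$

Now $r_0=Q[Y]$ and $r_n=f(x,z,y)/Q[Z]$. By (3.5) and the chain rule for densities,

$$Q[Y]=\int r_n\,dx=\int f(y\mid x',z)\prod_{i=1}^n f(x_i'\mid x'_{<i},z_{<i})\,dx'. \tag{3.7}$$

Substituting (3.5) and (3.7) into (3.6) gives (3.3). Q.E.D.

For $n=1$, equation (3.6) is the familiar c-component decomposition of the front door formula. Alternating division and integration, as in the third step, is also the pattern of the general identification methods in [8] [10].

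For example, $\{Z_1,Z_2\}$ satisfies Definition 3 in Figure 1, and hence

$$\begin{aligned}f(y\mid\check x_1,\check x_2)=\int &f(z_1\mid x_1)f(z_2\mid z_1,x_1,x_2)\,f(y\mid x_1',x_2',z_1,z_2)\\&\times f(x_1')f(x_2'\mid x_1',z_1)\,dx_1'dx_2'dz_1dz_2.\end{aligned}$$

Here $R(Z)$ and $R(X)$ share the vertex $U_2$, so Lemma 1(c) cannot separate all the intermediate variables from all the treatments at once. Equation (3.4) still applies, because $X_2$ is not in $B$ when $i=1$.

### 3.3. The mixed door criterion

Put $H_i=X_{\le i}\cup Z_{\le i}$ and $F_i=f(y,h_i\mid\check x_{>i})$. Then $F_n=f(x,z,y)$ is the observed density and $F_0=f(y\mid\check x)$ is the causal effect.

THEOREM 2. (*Kuroki and Miyakawa* [4, Theorem 7], *with an explicit recursion*)

In the setting of Section 2, let $Z$ satisfy the mixed door criterion relative to $(X_1,\dots,X_n,Y)$. Then $f(y\mid\check x)$ is identifiable. It is obtained from $F_n$ by the following steps for $i=n,\dots,1$, where an integral over an empty $Z_i$ is omitted.

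*Case 1.* If $i$ satisfies condition 1, then

$$F_{i-1}=\int\frac{F_i}{f(x_i\mid h_{i-1},z_i)}\,dz_i. \tag{3.8}$$

*Case 2.* If $i$ satisfies condition 2 and $Z_i$ is a vertex descending from $X_i$, then

$$F_{i-1}=\int f(z_i\mid h_{i-1},x_i)\left\{\int\frac{F_i|_{x_i=x_i'}}{f(z_i\mid h_{i-1},x_i')}\,dx_i'\right\}dz_i. \tag{3.9}$$

*Case 3.* If $i$ satisfies condition 2 and $Z_i$ is empty or is not a descendant of $X_i$, then

$$F_{i-1}=\iint F_i\,dx_i\,dz_i. \tag{3.10}$$

□

PROOF. Fix $i$, write $H=H_{i-1}$, and take $L=X\cup Z_{\le i}\cup\{Y\}$. By Lemma 1(a),

$$F_i=Q[Y,H,X_i,Z_i],\qquad F_{i-1}=\int Q[Y,H,Z_i]\,dz_i.$$

By conditions 1(a) and 2(a) for the earlier indices, $H$ contains no descendant of $X_i$. It therefore contains no descendant of $Y$ or of a vertex in $X_{>i}$.

Case 1: Let $C=H\cup Z_i$. Condition 1(b) excludes a $C$-link between $X_i$ and $Y$, so Lemma 2 gives $Q[Y,C]=F_i\,Q[C]/Q[X_i,C]$. By condition 1(a), no vertex feeds $C$ or $C\cup\{X_i\}$. Hence $Q[X_i,C]/Q[C]=f(x_i\mid h,z_i)$, which proves (3.8).

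Case 2: Conditions 2(b) and 2(d) exclude an $H$-link from $Z_i$ to $X_i$ or to $Y$. With $q=Q[H,Z_i]/Q[H]$, Lemma 2 gives

$$Q[B,H,Z_i]=q\,Q[B,H]\qquad\text{for every }B\subseteq\{X_i,Y\}.$$

No vertex of $X_{>i}\cup\{Y\}$ is an ancestor of $Z_i$. For $i<n$ this follows from 2(a); for $i=n$, condition 2(c) places $Z_n$ on a directed path from $X_n$ to $Y$. Also $Z_i$, being a descendant of $X_i$, has no descendant in $H\cup\{X_i\}$. Thus no vertex feeds $H\cup\{X_i\}$ or $H\cup\{X_i,Z_i\}$, and the choice $B=\{X_i\}$ gives $q=f(z_i\mid h,x_i)$.

By 2(c), $X_i$ does not feed $H\cup\{Y\}$. Lemma 1(b) and the choices $B=\{Y\}$ and $B=\{X_i,Y\}$ now give

$$Q[Y,H,Z_i]=q\,Q[Y,H],\qquad Q[Y,H]=\int Q[Y,H,X_i]\,dx_i=\int\frac{F_i}{q}\,dx_i.$$

This proves (3.9).

Case 3: The set $H\cup Z_i$ contains no descendant of $X_i$. With 2(c), this shows that $X_i$ does not feed $\{Y\}\cup H\cup Z_i$. Lemma 1(b) gives (3.10). Q.E.D.

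For example, let $n=2$, with $Z_1$ empty, Case 1 at $i=1$ and Case 2 at $i=2$. The recursion gives

$$f(y\mid\check x_1,\check x_2)=\iint f(z_2\mid x_1,x_2)\,f(y\mid x_1,x_2',z_2)\,f(x_2'\mid x_1)\,dx_2'\,dz_2,$$

which is equation (3.21) of [4].

## Appendix

[Intermediate variables that do not form a chain]

Theorem 1 remains true if $(Z_1,\dots,Z_n,Y)$ is not required to be a chain and the rest of Definition 3 is kept. By condition 1, $X_i$ still has no descendant in $X_{<i}\cup Z_{<i}$. Hence only (3.5) needs another argument.

Fix $i$, take $L=X\cup Z_{\le i}$, and repeat the proof of Lemma 2 with $A=\{Z_i\}$, $B=X_{\le i}$ and $C=Z_{<i}$. This time, keep in $\Gamma$ the arrows leaving $Z_i$ as well. A path from $B$ to $Z_i$ with the fewest colliders has all the properties of a $C$-link, except that it need not point into $Z_i$. It would still violate condition 4, so no such path exists.

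Consequently $Z_i$ does not feed $B\cup C_2$, and

$$\frac{f(x_{\le i},z_{\le i})}{f(z_{\le i}\mid\check x)}=\frac{Q[A,B,C]}{Q[A,C]}=\frac{Q[B,C_2]}{Q[C_2]}$$

does not depend on $z_i$. Normalizing in $z_i$ gives $f(z_i\mid z_{<i},x_{\le i})=f(z_i\mid z_{<i},\check x)$. The right side of (3.5) is therefore $f(z\mid\check x)$.

Finally, return to $L=X\cup Z\cup\{Y\}$. By condition 1, $Y$ is not an ancestor of $Z_i$ for $i<n$. By conditions 1 and 3, $Z_n$ lies on a directed path from $X_n$ to $Y$. So $Y$ does not feed $Z$, and Lemma 1(a) gives $Q[Z]=f(z\mid\check x)$. This proves (3.5).
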